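# Reaching a Prescribed Pseudo-Inverse with a Low-Rank Correction of the Forward Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward operator $A\in\mathbb R^{C\times N}$ trained by covariance matching enters the loss only through $B=\Pi A^\dagger$, where $\Pi\in\mathbb R^{P\times N}$ is a known aggregator. Existing theory describes the $B$ that fit the data, while training searches over $A=A_0+UV^T$. We ask which $B$ a correction of rank $r$ can produce. The answer is governed by the inertia of $e^{i\theta}M+e^{-i\theta}M^T$, where $M=BA_0A_0^T(B_0-B)^T$ and $B_0=\Pi A_0^\dagger$. We give a formula for the least rank that approximates $B$ arbitrarily well, valid in all dimensions and with no genericity assumption. A second formula gives the least rank that attains $B$ when the row spaces of $\Pi$ and $A_0$ are independent. For generic $A_0$ with $P\le C\le N-P$, a random target near $B_0$ needs rank $P/2+O(\sqrt{P\log P})$, about half the rank of $B-B_0$, whereas a change of gain needs rank $P$. The two formulas can differ by a factor of two, and as a result the loss can have no minimiser. Below rank $P/2$, the rank constraint generically removes the sign ambiguity of covariance matching and determines the column space of $U$. It does not determine $A$: the minimisers form a cell of dimension $r(N-C-P+r)$ whose boundary contains rank-deficient operators.

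## 1 Introduction

Calibrating a forward model often means correcting a known baseline from indirect evidence. In EEG–fMRI, for example, the baseline is the lead field of a generic head, and the evidence consists of covariances at the scalp and on atlas parcels. Anonymous (2026) formalises this task as fitting

$$A=A_0+UV^T,\qquad U\in\mathbb R^{C\times r},\quad V\in\mathbb R^{N\times r},\tag{1}$$

so that $B=\Pi A^\dagger$ satisfies $B\Sigma_y^{(k)}B^T\approx\Sigma^{\mathrm{ref},(k)}$. That paper gives conditions under which the covariances determine $B$ up to signs, and derives an upper limit on $r$ from the stability of the gradient.

It treats the lower limit on $r$ as an empirical matter. We study the question behind that limit: **given $B$, what is the least rank of $A-A_0$ for which $\Pi A^\dagger=B$?** For square invertible matrices the answer is $\operatorname{rank}(B-B_0)$. For a pseudo-inverse, one unit of rank in $A$ can produce two in $B$, and whether it does depends on the signs of certain eigenvalues.

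Our results have three parts.

**(I)** *The least rank.* We determine the rank needed to attain a target (Theorem 3) and the rank needed to approach it (Theorem 4).

**(II)** *Thresholds near the baseline.* Rank about $P/2$ is necessary and sufficient for a random target (Theorem 6). A full-rank discrepancy in a single covariance can be absorbed at rank $\lceil P/4\rceil$ (Proposition 8).

**(III)** *The minimisers in $A$-space.* Minimisers need not exist (Proposition 9). For a generic planted correction of rank below $P/2$, we find all of them (Theorem 11).

## 2 Related work

Meyer (1973) and Güttel et al. (2024) compute the pseudo-inverse after a given low-rank update. The latter observe that a rank-$r$ update generically changes $A^\dagger$ by rank $2r$. The resulting inequality $r\ge\frac12\operatorname{rank}(B-B_0)$ is the only earlier lower bound we know for our question. It is one of the four terms in Theorem 4, and it is off by a factor of two on an open set of targets.

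After transposition, our question asks for the backward error of a least-squares problem with $P$ right-hand sides, measured in rank. For one right-hand side, rank-one backward perturbations go back to Stewart (1977). The backward error in Frobenius norm was determined by Waldén et al. (1995) and, for several right-hand sides, by Sun (1996). Hallman (2026) gives a variational form of it. We borrow from this line the idea of describing feasible perturbations by an orthogonal projector. Li et al. (2020) optimise rank-one changes of a design matrix for a single response.

The form (1) is that of LoRA (Hu et al., 2022). Zeng & Lee (2024) study its expressive power in feed-forward networks and transformers, and Ferry et al. (2026) study indistinguishable parameters in a linearised model. Our correction acts through a pseudo-inverse, and we do not linearise.

Two results on bilinear forms enter the proofs: the formula of Li & Sze (2008) for complex isotropic subspaces, and the regularising decomposition of Gabriel (1974) and Horn & Sergeichuk (2006). Bounding isotropic subspaces by signatures is also classical in knot theory (Taylor, 1979). Lemma 1 transfers the Li–Sze formula to real subspaces; it is a tool here and we claim no priority for it. The divergence in Proposition 9 parallels the ill-posedness of low-rank tensor approximation (de Silva & Lim, 2008).

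## 3 Setup and notation

Throughout, $A_0$ and $\Pi$ have full row rank. The proofs use transposed matrices.

| *Operators* | *Quantities attached to a target $B$* |
|---|---|
| $F=A^T,\ F_0=A_0^T,\ Y=\Pi^T$ | $X=B^T\in\mathbb R^{C\times P}$ |
| $\Omega=A_0A_0^T$ | $R=Y-F_0X$, the baseline residual |
| $B_0=\Pi A_0^\dagger,\ X_0=B_0^T$ | $G=F_0^TR=\Omega(X_0-X)$ |
| $Y_\perp=Y-F_0X_0,\ \ell=\operatorname{rank}Y_\perp$ | $M=X^TG\in\mathbb R^{P\times P}$ |

For injective $F$, the equation $\Pi A^\dagger=B$ is the normal equation

$$F^T(Y-FX)=0.\tag{2}$$

Define

$$\mathcal R_r=\{\Pi A^\dagger:\operatorname{rank}A=C,\ \operatorname{rank}(A-A_0)\le r\},$$

$$r_{\rm ex}(B)=\inf\{r:B\in\mathcal R_r\},\qquad r_{\lim}(B)=\inf\{r:B\in\overline{\mathcal R_r}\}.$$

The loss is $\mathcal L_K(B)=\sum_{k=1}^Kw_k\|B\Sigma_y^{(k)}B^T-\Sigma^{\mathrm{ref},(k)}\|_F^2$, with $w_k>0$ and $\Sigma_y^{(1)}\succ0$. Its minimum over all $B$ is $\varepsilon_K^*$, attained on the set $\mathcal S_K$.

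The integer $\ell$ counts the aggregated directions outside the row space of $A_0$, so that $\dim(\operatorname{im}F_0+\operatorname{im}Y)=C+\ell\ge P$. The case $\ell=P$ is generic when $N\ge C+P$. The case $\ell=0$ means $\operatorname{row}\Pi\subseteq\operatorname{row}A_0$. The two summands of $R=Y_\perp+F_0(X_0-X)$ have orthogonal ranges, so $\ker R=\ker Y_\perp\cap\ker G$.

We write $\pi_T$ for the orthogonal projector onto $T$, $X^{-1}\mathcal K$ for a preimage, and $\|\cdot\|$ for the operator norm. The inertia of a Hermitian matrix is $(n_+,n_-,n_0)$. A subspace $Z\subseteq\mathbb R^P$ is *isotropic* if $z^TMz'=0$ for all $z,z'\in Z$. For $M=X^TG$ this says $XZ\perp GZ$. Set

$$H_\theta(M)=e^{i\theta}M+e^{-i\theta}M^T,\qquad \nu(M)=\max_\theta\,n_+(H_\theta(M)).\tag{3}$$

The rank of $H_\theta(M)$ drops at no more than $2P$ angles, so one inertia computation on each intervening arc gives $\nu(M)$.

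For invertible $S_1,S_2$, the substitution $(A,A_0,\Pi,B)\mapsto(S_1A,S_1A_0,S_2\Pi,S_2BS_1^{-1})$ preserves the problem and changes $M$ by a congruence. We may therefore *normalise* to $\Omega=I$ and $Y^TY=I$.

## 4 Analysis

### 4.1 The least rank of a target

**Lemma 1.** *For every real square matrix $M$, the least codimension of a real isotropic subspace is $\nu(M)$.*

The proof is in Appendix A. Isotropic subspaces arise from the subspace $\mathcal K$ on which the correction vanishes.

**Lemma 2.** *Let $\mathcal K\subseteq\mathbb R^C$ be a subspace and $Z=X^{-1}\mathcal K$. Consider the conditions*

$$\text{(a) }\ \mathcal K\perp GZ,\qquad\qquad\text{(b) }\ Y^{-1}(F_0\mathcal K)\subseteq Z.$$

1. *If $F$ solves (2) and equals $F_0$ on $\mathcal K$, then (a) holds, so $Z$ is isotropic. If $F$ is also injective, then (b) holds.*
2. *Suppose (a) and (b) hold, and either $\mathcal K+\operatorname{im}X=\mathbb R^C$ or $N\ge C+P$. Then some injective $F$ solves (2) and equals $F_0$ on $\mathcal K$.*

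*Proof.* For $z\in Z$ we have $(Y-FX)z=Rz$. Hence $0=(Fk)^TRz=k^TGz$ for $k\in\mathcal K$. If $F$ is injective and $Yu=F_0k=Fk$, then $Xu=F^\dagger Yu=k$. This proves part 1.

For part 2, put $S=F_0\mathcal K+\operatorname{im}Y$. By (a), $F_0\mathcal K+YZ$ is the orthogonal sum $F_0\mathcal K\oplus RZ$. By (b), $Y$ induces an isomorphism from $\mathbb R^P/Z$ onto $S/(F_0\mathcal K+YZ)$. Also, $X$ induces an isomorphism from $\mathbb R^P/Z$ onto $(\mathcal K+\operatorname{im}X)/\mathcal K$. Therefore

$$\dim S=\dim(\mathcal K+\operatorname{im}X)+\dim RZ.\tag{4}$$

For any subspace $T$ with $F_0\mathcal K\subseteq T\subseteq(RZ)^\perp$, define

$$F_T(k+Xu)=F_0k+\pi_TYu\qquad(k\in\mathcal K,\ u\in\mathbb R^P).\tag{5}$$

This is well defined, because $\pi_TYz=\pi_T(F_0Xz+Rz)=F_0Xz$ for $z\in Z$. Its image is $\pi_TS$.

Take $T=S\cap(RZ)^\perp$. Then $F_T$ maps onto $T$ and is injective by (4). If $\mathcal K+\operatorname{im}X\ne\mathbb R^C$, extend $F_T$ by mapping a complement injectively into $S^\perp$, which is possible by (4) and $N\ge C+P$. The resulting $F$ has range orthogonal to $RZ$, while $Y-FX=(I-\pi_T)Y$ has range in $RZ$. So (2) holds. □

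Let $\mathcal N=\lim_{t\to0,\,t\ne0}\ker(M+tM^T)$. This limit exists and is a subspace of $\ker M$ (Appendix A). It is zero unless $\det(M+tM^T)$ vanishes identically.

**Theorem 3.** *If $\ell=P$, then for every $B\in\mathbb R^{P\times C}$,*

$$r_{\rm ex}(B)=\nu(M)+\dim\big((B-B_0)^T\mathcal N\big).\tag{6}$$

*In particular, $r_{\rm ex}(B)=\nu(M)$ whenever $\operatorname{rank}M=\operatorname{rank}(B-B_0)$.*

*Sketch.* Lemma 2 reduces the problem to minimising $\operatorname{codim}Z+\dim G(Z\cap\ker M)$ over isotropic $Z\supseteq\ker X$. Each dimension of $\mathcal N$ that $Z$ omits costs one unit of codimension beyond $\nu(M)$. A canonical form supplies an optimal $Z$. Appendix A has the full proof.

**Theorem 4.** *For all $P,C,N,\ell$ and every $B\in\mathbb R^{P\times C}$,*

$$r_{\lim}(B)=\max\left\{\begin{array}{l}\nu(M),\\[2pt] \lceil\tfrac12\operatorname{rank}(B-B_0)\rceil,\\[2pt] \operatorname{rank}(\Pi-BA_0)-\ell,\\[2pt] \operatorname{rank}\big(B^T(\Pi\Pi^T)^{-1}(\Pi-BA_0)\big)-(C+\ell-P)\end{array}\right\}.\tag{7}$$

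*Sketch.* Each term gives a closed necessary condition. An exchange argument produces one isotropic subspace that meets all the corresponding constraints, and a small perturbation of $B$ then satisfies Lemma 2. Appendix A has the full proof.

For $\ell=P$, the last two terms of (7) can be dropped. For $\ell=0$, the third term dominates and $r_{\lim}(B)=\operatorname{rank}(B-B_0)$. The saving in rank therefore comes entirely from the part of $\Pi$ outside the row space of $A_0$.

The fourth term is redundant when $P\le C$, but it is needed in general. For $\Pi=I_3$, $A_0=[I_2\ 0]$ and $B^T=\left(\begin{smallmatrix}1&0&0\\-1&0&1\end{smallmatrix}\right)$, it equals $2$ and the other terms are at most $1$.

### 4.2 Rank thresholds near $B_0$

A correction of least rank can also be small in norm, as a warm start requires.

**Proposition 5.** *Normalise, and assume $\ell=P$ and $\operatorname{rank}M=\operatorname{rank}G$. Suppose that*

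$$\eta:=\big(1+\sigma_{\min}(Y_\perp)^{-1}\big)\,\|GM^\dagger\|\,\|B-B_0\|<1.$$

*Then $\Pi A^\dagger=B$ for some $A$ of full row rank with $\operatorname{rank}(A-A_0)=\nu(M)$ and $\|A-A_0\|\le\eta$.*

**Theorem 6.** *Assume $\ell=P\le2C$ and $\operatorname{rank}B_0=\min(P,C)$. Write $B_\varepsilon=B_0+\varepsilon\Gamma$.*

1. *For $r<P/2$, the set $\overline{\mathcal R_r}$ has measure zero.*
2. *Let the rows of $\Gamma$ be independent, each with an even density, and let $0<\delta<1$. With probability at least $1-\delta$, for all sufficiently small $\varepsilon\neq0$,*
$$\frac P2\le r_{\lim}(B_\varepsilon)=r_{\rm ex}(B_\varepsilon)\le\frac P2+3+\sqrt{\frac P2\log\frac{2P}\delta},$$
*and this rank is attained by a correction of norm $O(|\varepsilon|)$.*
3. *If $P\le C$, then for each integer $j\in[P/2,P]$ there is a nonempty open set of $\Gamma$ on which $r_{\lim}(B_\varepsilon)=r_{\rm ex}(B_\varepsilon)=j$ for all small $\varepsilon\ne0$.*

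Both proofs are in Appendix B. The rank bound in part 2 does not depend on the conditioning of $A_0$ or on the row distributions. At the other extreme, if $\operatorname{rank}B_0=P$ and $\varepsilon>0$, the target $(1+\varepsilon)B_0$ has definite $M$ and needs rank $P$.

**Corollary 7.** *The infimum of $\mathcal L_K$ over $\mathcal R_r$ equals $\varepsilon_K^*$ if and only if $r\ge\min_{\mathcal S_K}r_{\lim}$. The value $\varepsilon_K^*$ is attained on $\mathcal R_r$ if and only if $r\ge\min_{\mathcal S_K}r_{\rm ex}$.*

*Proof.* Since $\Sigma_y^{(1)}\succ0$, the loss is coercive in $B$. Its infimum over $\mathcal R_r$ is therefore its minimum over $\overline{\mathcal R_r}$. The second assertion is the definition of $r_{\rm ex}$. □

For one reference, the minimum over the matching set can be computed, and it saves a further factor of up to two.

**Proposition 8.** *Let $K=1$ and $\ell=P$, and suppose $[\,\Omega B_0^T\ \ \Sigma_yB_0^T\,]$ has rank $2P$. Put $E=\Sigma^{\rm ref}-B_0\Sigma_yB_0^T$ and $m=\max\{n_+(E),n_-(E)\}$. If $\|E\|$ is sufficiently small, then zero loss is attained at rank $\lceil m/2\rceil$. At every smaller rank the infimum of the loss is positive.*

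The proof is in Appendix B.

### 4.3 The minimisers in $A$-space

**Proposition 9.** *Assume $\ell=P=\operatorname{rank}B_0$, $C\ge2P$ and $P/2\le r<P$. Arbitrarily near $B_0$ there is a $B$ with $r_{\lim}(B)=\lceil P/2\rceil$ and $r_{\rm ex}(B)=P$. For suitable references matched exactly by $B$, the loss over corrections of rank at most $r$ has infimum zero, and every minimising sequence of full-row-rank operators satisfies*

$$\Pi A_n^\dagger\to B,\qquad\|A_n\|\to\infty.$$

*Proof.* Normalise. Choose a $P$-dimensional subspace $W\subseteq\mathbb R^C$ close to $\operatorname{im}X_0$ and meeting it only in $0$, and put $X=\pi_WX_0$. Then $G=(I-\pi_W)X_0$ has rank $P$ and $M=0$. Formulas (6) and (7) give the two ranks.

Choose positive-definite $\Sigma_y^{(k)}$ that span the symmetric matrices, and set $\Sigma^{\mathrm{ref},(k)}=B\Sigma_y^{(k)}B^T$. Any exact match $B'$ has $B'v=\pm Bv$ for every $v$, so $\mathcal S_K=\{B,-B\}$. The matrix $M$ attached to $-B$ is close to $-2X_0^TX_0$, so $r_{\lim}(-B)=P$. Every minimising sequence therefore has $\Pi A_n^\dagger\to B$.

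A bounded subsequence of $A_n^T$ would have a limit point $F$ solving (2), with $\operatorname{rank}(F-F_0)\le r<P$. The proof of the lower bound in Theorem 3 uses only condition (a), which does not need injectivity. Hence no such $F$ exists. □

When a target is attained, the operators attaining it with a given $U$ can be listed. Here $\ell$ is arbitrary.

**Proposition 10.** *Let $A_\star=A_0+UV^T$ have full row rank, put $B=\Pi A_\star^\dagger$, and suppose $BU$ has rank $r\ge1$. Let $Z=\ker(BU)^T$ and $s=\dim RZ$. Then $s\le\min(\ell,P-r)$, and*

$$\mathcal E=\{A=A_0+UV'^T:\ \operatorname{rank}A=C,\ \Pi A^\dagger=B\}$$

*is bounded and homeomorphic to $\mathbb R^{r(N-C-s)}$. If $N>C+s$, its closure contains a rank-deficient matrix. In that case $\sup_{\mathcal E}\|A-A_0\|\ge\sigma_{\min}(A_0)$, however small $UV^T$ is.*

*Proof.* Put $\mathcal K=\ker U^T$, so that $Z=X^{-1}\mathcal K$. The hypothesis on $BU$ gives $\mathcal K+\operatorname{im}X=\mathbb R^C$ and $\dim Z=P-r$. Conditions (a) and (b) hold by Lemma 2. Thus (4) gives $C+s=\dim S\le C+\ell$, and the bound on $s$ follows.

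The $C$-dimensional subspaces $T$ with $F_0\mathcal K\subseteq T\subseteq(RZ)^\perp$ form a compact Grassmannian. On it, the map $F_T$ of (5) varies continuously and solves (2). Conversely, each $A\in\mathcal E$ satisfies $A^T=F_T$ for $T=\operatorname{im}A^T$.

Since $\operatorname{im}F_T=\pi_TS$, the map $F_T$ is injective exactly when $T\cap S^\perp=0$. Decompose orthogonally $(RZ)^\perp=F_0\mathcal K\oplus T'\oplus S^\perp$, where $\dim T'=r$. The subspaces $T$ with $T\cap S^\perp=0$ correspond to the graphs of linear maps $T'\to S^\perp$, which gives the homeomorphism. They are dense in the Grassmannian, and they do not exhaust it when $S^\perp\neq0$. Finally, every rank-deficient matrix is at distance at least $\sigma_{\min}(A_0)$ from $A_0$. □

The calibration instance of Anonymous (2026) has $\ell=0$, $N=784$, $C=64$ and $r=4$. Provided $BU$ has rank $4$, its zero-loss set thus contains a cell of dimension $2880$, within a model of $3392$ parameters.

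For $P\le C$, Proposition 3 of that paper gives conditions under which $\mathcal S_K=\{DB_\star:D\in\mathcal D\}$, where $\mathcal D$ consists of the $2^P$ sign flips in the eigenbasis of $\Sigma^{\rm ref}$. The next theorem describes what the rank constraint adds.

**Theorem 11.** *Assume $\ell=P=\operatorname{rank}B_0$ and $1\le r<P/2$. Fix a finite set $\mathcal D\ni I$ of invertible $P\times P$ matrices. For almost every $(U,V)$, the target $B_\star=\Pi(A_0+UV^T)^\dagger$ has the following properties.*

1. *$r_{\lim}(DB_\star)>r$ for every $D\in\mathcal D\setminus\{I\}$.*
2. *Every $A$ of full row rank with $\operatorname{rank}(A-A_0)\le r$ and $\Pi A^\dagger=B_\star$ satisfies*
$$\operatorname{im}(A-A_0)=\operatorname{im}U=G\sum_{t=0}^r\ker(M+tM^T),\tag{8}$$
*where $G$ and $M$ are computed from $B_\star$.*
3. *If $\mathcal S_K=\{DB_\star:D\in\mathcal D\}$, the global minimisers of the rank-$r$ model are exactly the cell $\mathcal E$ of Proposition 10, of dimension $r(N-C-P+r)$.*

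The proof is in Appendix C. The threshold $P/2$ cannot be raised in part 2. If $P/2<r\le P<C$ and $B_\star U$ has rank $r$, both inclusions in $XZ\subseteq\mathcal K\subseteq(GZ)^\perp$ are strict. Lemma 2 then allows $\mathcal K=\ker U^T$ to move continuously while $B_\star$ stays fixed.

**Main result.** Formulas (6) and (7) give the rank that a target requires, and Corollary 7 turns them into criteria for fitting the covariances. For $\ell=P=\operatorname{rank}B_0$, the behaviour changes at $r=P/2$. Below this value the model reaches only a null set of targets, and a generic one among them reveals the signs and $\operatorname{im}U$. Slightly above it the model reaches most nearby targets.

## 5 Discussion

**Other readings of the formulas.** Theorems 3 and 4 do not involve covariances. For any least-squares problem $\min_X\|F_0X-Y\|_F$ with $[F_0\ Y]$ of full column rank, (6) is the least rank of a change to the design matrix that makes a prescribed $X$ the unique solution.

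**Regime scope.** Anonymous (2026) obtains exact matching either from $\operatorname{row}\Pi\subseteq\operatorname{row}A_\star$ or by planting the references. The first construction forces $\ell\le r$ and is covered by Theorem 4, Corollary 7 and Proposition 10. The second allows $\ell=P$. Propositions 9 and 10 show that the condition $\|UV^T\|\le\sigma_{\min}(A_0)/2$, which that paper assumes, does not follow from closeness in $B$-space, even at zero loss.

**Other limitations.** For $\ell<P$ we have no formula for $r_{\rm ex}$ at every target. It agrees with (7) almost everywhere, because $\mathcal R_r$ is semialgebraic and so $\overline{\mathcal R_r}\setminus\mathcal R_r$ is a null set. We do not determine the true size of the excess over $P/2$ for Gaussian directions, nor which point of $\mathcal E$ gradient flow selects. The paper contains no numerical experiments.

## A Proofs for §4.1: the least rank of a target

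### Proof of Lemma 1

Theorem 3.1 of Li & Sze (2008) concerns subspaces $W\subseteq\mathbb C^P$ with $w^*Mw'=0$ for all $w,w'\in W$. Their largest dimension is the minimum over $\theta$ of the number of nonnegative eigenvalues of $H_\theta(M)$. Since $H_{\theta+\pi}=-H_\theta$, this equals $P-\nu(M)$. Complexifying a real isotropic subspace shows that its codimension is at least $\nu(M)$.

For the converse, we first show that *a complex bilinear form $\beta$ on a space of complex dimension $k$ has zero real part on some real subspace of real dimension $k$.* We use induction, the case $k=0$ being trivial. The homogeneous polynomial $\det(a\beta+b\beta^T)$ has a nontrivial zero. So for some $w\ne0$ the functionals $\beta(w,\cdot)$ and $\beta(\cdot,w)$ are linearly dependent, and their common kernel $W'$ has dimension at least $k-1$. Multiply $w$ by a phase so that $\operatorname{Re}\beta(w,w)=0$.

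- If $w\notin W'$, apply induction to $W'$ and add $\mathbb Rw$.
- If $w\in W'$, apply induction to a complement of $\mathbb Cw$ in $W'$ and add $\mathbb Cw$.

In both cases the real dimension is at least $k$.

Now take $W$ as in the Li–Sze theorem, of dimension $P-\nu(M)$. Write $W=W_0\oplus W_1$, where $W_0=W\cap\overline W$ is the complexification of a real subspace $Z_0$. Choose a real subspace $L\subseteq W_1$ with $\dim_{\mathbb R}L=\dim_{\mathbb C}W_1$ on which $\operatorname{Re}(w^TMw')=0$. Put

$$Z=Z_0+\{w+\bar w:w\in L\}.$$

If $w\in L$ and $w+\bar w\in W_0$, then $\bar w\in W$, so $w\in W_0\cap W_1=0$. Hence $\dim Z=\dim_{\mathbb C}W$.

For $w,w'\in W$ we have $\bar w^TMw'=w^TM\bar w'=0$. So $Z_0$ pairs to zero with $Z$ on both sides. For $w,w'\in L$ we get $(w+\bar w)^TM(w'+\bar w')=2\operatorname{Re}(w^TMw')=0$. Thus $Z$ is isotropic. □

### Proof of Theorem 3

Since $\ell=P$, we have $N\ge C+P$ and $Y^{-1}(\operatorname{im}F_0)=0$. By Lemma 2, $r_{\rm ex}(B)$ is the least codimension of a subspace $\mathcal K$ satisfying (a). Write $\nu=\nu(M)$, and note that $\dim(B-B_0)^T\mathcal N=\dim G\mathcal N$.

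**Step 1: canonical form.** Every real square matrix is congruent to $M_1\oplus J_{k_1}\oplus\dots\oplus J_{k_p}$, where $M_1$ is nonsingular and $J_k$ is the $k\times k$ nilpotent Jordan block with ones above the diagonal (Horn & Sergeichuk, 2006, Theorem 1). We use a basis in which $M$ has this form.

For odd $k$, the kernel of $J_k+tJ_k^T$ is spanned by $e_1-te_3+t^2e_5-\cdots$. The pencils of $M_1$ and of the even blocks are nonsingular for all but finitely many $t$. Collect the kernel vectors of the odd blocks as the columns of a polynomial matrix $Q(t)$. It has full column rank for all $t\in\mathbb C$, and it spans $\ker(M+tM^T)$ for all but finitely many $t$. Therefore $\mathcal N=\operatorname{im}Q(0)$ is spanned by the vectors $e_1$ of the odd blocks.

**Step 2: lower bound.** Let $\mathcal K$ satisfy (a), and let $Z=X^{-1}\mathcal K$. On some open arc of angles, $n_+(H_\theta)=\nu$. For such $\theta$ and $t=e^{-2i\theta}$, the Hermitian form $H_\theta=e^{i\theta}(M+tM^T)$ vanishes on $Z_{\mathbb C}+\operatorname{im}Q(t)$. This space therefore has dimension at most $P-\nu$.

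That bound says that certain minors, polynomial in $t$, vanish. They vanish for infinitely many $t$, hence also at $t=0$. Thus $\dim(Z+\mathcal N)\le P-\nu$, and

$$\dim G(Z\cap\mathcal N)\ge\dim G\mathcal N-\big(\dim(Z+\mathcal N)-\dim Z\big)\ge\dim G\mathcal N+\nu-\operatorname{codim}Z.$$

The space $G(Z\cap\mathcal N)$ is orthogonal to $\mathcal K$ by (a). It is orthogonal to $\operatorname{im}X$ because $M\mathcal N=0$. Consequently

$$\operatorname{codim}\mathcal K=\operatorname{codim}Z+\operatorname{codim}(\mathcal K+\operatorname{im}X)\ge\nu+\dim G\mathcal N.\tag{9}$$

**Step 3: upper bound.** The matrix $H_\theta(J_k)$ is unitarily similar to $J_k+J_k^T$, which has $\lfloor k/2\rfloor$ positive eigenvalues. Hence $\nu=\nu(M_1)+\sum_i\lfloor k_i/2\rfloor$.

Let $Z$ be the direct sum of a largest isotropic subspace of $M_1$ and the spaces $\operatorname{span}(e_k,e_{k-2},\dots)$ in the blocks $J_k$. Then $Z$ is isotropic and, using Lemma 1 for $M_1$,

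$$\operatorname{codim}Z=\nu,\qquad Z\supseteq\ker M^T\supseteq\ker X,\qquad Z\cap\ker M=\mathcal N.\tag{10}$$

Let $\mathcal K'$ be a complement of $(GZ)^\perp\cap\operatorname{im}X$ in $(GZ)^\perp$, and put $\mathcal K=XZ\oplus\mathcal K'$. Then $X^{-1}\mathcal K=Z$ and (a) holds. Moreover,

$$(\mathcal K+\operatorname{im}X)^\perp=GZ\cap\ker X^T=G(Z\cap\ker M)=G\mathcal N,$$

so (9) is an equality. Finally, if $\operatorname{rank}M=\operatorname{rank}G$, then $\mathcal N\subseteq\ker M=\ker G$. □

### Proof of Theorem 4

Normalise, which preserves each term of (7). The inequality "$r\ge$ the right-hand side of (7)" becomes

$$\nu(M)\le r,\quad\operatorname{rank}G\le2r,\quad\operatorname{rank}R\le r+\ell,\quad\operatorname{rank}RX^T\le r+\ell+C-P.\tag{11}$$

**Step 1: necessity.** The conditions (11) are closed, so it suffices to take $B\in\mathcal R_r$. Let $F$ realise $B$, and put $\mathcal K=\ker(F-F_0)$ and $Z=X^{-1}\mathcal K$. Both have codimension at most $r$. By Lemma 2, $Z$ is isotropic and $\dim GZ\le r$. This gives the first two conditions.

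The spaces $F_0\mathcal K$ and $\operatorname{im}Y$ lie in a space of dimension $C+\ell$. Hence $L=Y^{-1}(F_0\mathcal K)$ has dimension at least $P-r-\ell$. If $Yu=F_0k=Fk$ with $k\in\mathcal K$, then $Xu=k$, so $Ru=0$. Also $u=Y^TFk=X^TF^TFk$. Thus $L\subseteq\ker R\cap\operatorname{im}X^T$, which gives the last two conditions.

For sufficiency, let $r$ equal the right-hand side of (7). The first and fourth terms are at most $\operatorname{rank}X$, and the other two are at most $\operatorname{rank}G$. So $0\le r\le\min(P,C)$.

**Step 2: an exchange rule.** Let $Z$ be isotropic and $L\subsetneq Z$. Suppose that $Mv=0$ or $v^TM=0$, and that $L+\mathbb Rv$ is isotropic. If $v\notin Z$, consider

$$\{z\in Z:z^TMv=v^TMz=0\}.$$

This subspace contains $L$ and has codimension at most one in $Z$. Choose inside it a hyperplane of $Z$ containing $L$, and add $v$. The result is an isotropic subspace of the same dimension as $Z$ that contains $L+\mathbb Rv$.

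**Step 3: two kernel subspaces.** Put $a=\max(P-r-\ell,0)$. By (11), $\dim\ker R\ge a$. We claim there is a subspace $W\supseteq\operatorname{im}X^T$ of dimension $\min(P,C)$ with $\dim(W\cap\ker R)\ge a$.

If $P\le C$, take $W=\mathbb R^P$. Otherwise enlarge $\operatorname{im}X^T$ by vectors of $\ker R$, one at a time. If the dimension reaches $C$, then $\dim(W\cap\ker R)=C-\operatorname{rank}RX^T\ge a$ by (11). If $\ker R$ is exhausted first, complete the space arbitrarily.

Choose $L_R\subseteq W\cap\ker R$ of dimension $a$, and put $L_X=W^\perp\subseteq\ker X$. We have $ML_R=0$ and $M^TL_X=0$. For $u\in L_R$ and $v\in L_X$,

$$u^TMv=(F_0Xu)^TRv=(Yu)^TYv=u^Tv=0.$$

So $L_R\oplus L_X$ is isotropic. Its dimension $a+\max(P-C,0)$ is at most $P-r$, because $P\le C+\ell$ and $r\le\min(P,C)$.

**Step 4: choosing $Z$.** Lemma 1 gives an isotropic $Z$ of codimension $r$. By Step 2, applied to basis vectors of $L_R$ and $L_X$ in turn, we may assume $Z\supseteq L_R\oplus L_X$. Then $\dim XZ\le C-r$.

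Suppose $\dim GZ>r$. Then $\dim(Z\cap\ker G)<P-2r\le\dim\ker G$. Apply Step 2 with $L=Z\cap\ker G$ and some $v\in\ker G\setminus Z$. This keeps $L_R$ and lowers $\dim GZ$ by exactly one. Repeat until $\dim GZ=r$. At that point $XZ\perp GZ$ again gives $\dim XZ\le C-r$.

In either case $Z\supseteq L_R$, and there is a subspace $\mathcal K$ of codimension $r$ with $XZ\subseteq\mathcal K\subseteq(GZ)^\perp$. Since $X_0=X+G$, we have $X=\pi_{\mathcal K}X_0$ on $Z$.

**Step 5: perturbation.** Let $V_0=\ker Y_\perp$, of dimension $P-\ell$. On $V_0$ we have $Y=F_0X_0$, so $X_0$ is injective there. Also $L_R\subseteq V_0$, and $X_0L_R=XL_R\subseteq\mathcal K$.

The codimension of $X_0L_R$ in $X_0V_0$ is $P-\ell-a\le r$. Hence, arbitrarily near $\mathcal K$, there is a subspace $\mathcal K'$ of codimension $r$ with $\mathcal K'\cap X_0V_0=X_0L_R$.

Define $X'=\pi_{\mathcal K'}X_0$ on $Z$. On $Z^\perp$, let $X'$ be a small perturbation of $X$ that induces an isomorphism onto $\mathbb R^C/\mathcal K'$. Then $X'$ is arbitrarily close to $X$, $X'^{-1}\mathcal K'=Z$, and $\mathcal K'+\operatorname{im}X'=\mathbb R^C$. Condition (a) holds because $(X_0-X')Z\perp\mathcal K'$. Condition (b) holds because

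$$Y^{-1}(F_0\mathcal K')=V_0\cap X_0^{-1}\mathcal K'=L_R\subseteq Z.$$

Lemma 2 gives $X'^T\in\mathcal R_r$. □

## B Proofs for §4.2: rank thresholds near $B_0$

### Proof of Proposition 5

Take $Z$ as in (10), and set

$$F_1=F_0-(Y_\perp^\dagger)^T\pi_ZG^T,\qquad T=\operatorname{im}F_1,\qquad\Delta=\pi_TY-F_0X.$$

Since $R=Y_\perp+F_0G$ and $Y_\perp$ is injective, $F_1^TR=G(I-\pi_Z)$. Thus $T\perp RZ$. Also $F_1=F_0$ on $(GZ)^\perp$, which contains $XZ$ and $\ker G^T$. It follows that $\Delta Z=0$, so $\operatorname{rank}\Delta\le\nu(M)$.

Put $F=F_0+\Delta(GM^\dagger)^T$. The matrix $(GM^\dagger)^TX=(M^T)^\dagger M^T$ is the projector onto $(\ker M^T)^\perp$, and $\ker M^T\subseteq Z$. Hence $FX=F_0X+\Delta=\pi_TY$. On $\ker G^T$ we have $F=F_0=F_1$. The rank hypothesis gives $\operatorname{im}X+\ker G^T=\mathbb R^C$. Therefore $\operatorname{im}F\subseteq T$, and (2) holds.

The space $T$ is the graph of a map from $\operatorname{im}F_0$ to its orthogonal complement, of norm at most $\|G\|/\sigma_{\min}(Y_\perp)$. The same number bounds $\|\pi_T-F_0F_0^T\|$. From $\Delta=(\pi_T-F_0F_0^T)Y+F_0G$ we get $\|F-F_0\|\le\eta<1$, so $F$ is injective. Its correction has rank exactly $\nu(M)$ by Theorem 3. □

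### Proof of Theorem 6

**Step 1: reduction to a linear matrix.** The matrix attached to $B_\varepsilon$ is

$$M=-\varepsilon\,(M_\Gamma+\varepsilon\Gamma\Omega\Gamma^T),\qquad M_\Gamma=B_0\Omega\Gamma^T.$$

As $\Gamma$ varies, $M_\Gamma$ ranges over all $P\times P$ matrices with image in $\operatorname{im}B_0$. For almost every $\Gamma$ it has rank $\min(P,C)$.

For such $\Gamma$ and small $\varepsilon\ne0$, we have $\operatorname{rank}M=\operatorname{rank}G=\min(P,C)$. Theorems 3 and 4 give $r_{\lim}=r_{\rm ex}=\nu(M)$. The pseudo-inverse is continuous at constant rank, so $GM^\dagger$ stays bounded as $\varepsilon\to0$, also after normalising. Proposition 5 then gives the norm $O(|\varepsilon|)$.

Write $H_\theta=H_\theta(M_\Gamma)$, and let $q(\theta)$ be its number of nonnegative eigenvalues. By continuity of eigenvalues and compactness of the circle, for small $\varepsilon\neq0$,

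$$\max\{n_+(H_0),n_-(H_0)\}\le\nu(M)\le\max_\theta q(\theta).\tag{12}$$

**Step 2: examples.** For $P/2\le j\le P$, let $W_j=J_2^{\oplus(P-j)}\oplus I_{2j-P}$, which has rank $j$. At $M_\Gamma=W_j$, and on a neighbourhood of it, both outer terms of (12) equal $j$. If $P\le C$, the nonsingular matrices in this neighbourhood give part 3.

For $j=\lceil P/2\rceil\le\min(P,C)$, some $M_\Gamma$ is congruent to $W_j$. For this $\Gamma$, the matrix $H_0$ is nonsingular and every $H_\theta$ has nullity at most one. Both properties are expressed by nonvanishing minors. So $H_0$ is nonsingular for almost every $\Gamma$, and for each fixed $\theta$ we have $n_0(H_\theta)\le1$ for almost every $\Gamma$.

With (12), this proves the lower bound in part 2. It also shows that $\det(M+M^T)$ is a nonzero polynomial in $B$. That polynomial vanishes whenever $\nu(M)<P/2$, which proves part 1.

**Step 3: a deterministic partition of the circle.** Almost surely, $\det(M_\Gamma+tM_\Gamma^T)$ is a nonzero polynomial of degree at most $P$. The nullity at a root is at most its multiplicity, and $\theta\mapsto e^{-2i\theta}$ is two-to-one. Hence

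$$\mu(I)=\mathbb E\sum_{\theta\in I}n_0(H_\theta)$$

is a measure on the circle of total mass at most $2P$. By Step 2, its atoms have mass at most one. Cutting at its quantiles covers the circle by at most $2P$ closed arcs whose interiors have mass at most one. Each such arc $I$ has $\mu(I)\le3$.

**Step 4: concentration.** Fix one of these arcs, with endpoint $\theta_0$, and let $f_I=\max_{\theta\in I}q(\theta)$. An ordered eigenvalue that is nonpositive at $\theta_0$ and nonnegative somewhere in $I$ has a zero in $I$. Therefore

$$f_I\le n_+(H_{\theta_0})+\sum_{\theta\in I}n_0(H_\theta).$$

Since $\Gamma$ and $-\Gamma$ have the same law, $\mathbb E\,n_+(H_{\theta_0})\le P/2$. Thus $\mathbb Ef_I\le P/2+3$.

Changing row $i$ of $\Gamma$ changes only row and column $i$ of each $H_\theta$. By Cauchy interlacing, it changes $f_I$ by at most one. For a function of $P$ independent variables with this property, McDiarmid (1989) gives $\Pr(f_I>\mathbb Ef_I+u)\le e^{-2u^2/P}$. Take $u=\sqrt{(P/2)\log(2P/\delta)}$, sum over the arcs, and apply (12). □

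### Proof of Proposition 8

For symmetric $E$ we have $\nu(E)=m$. If $B$ matches the reference, then $\ker(X-X_0)$ is isotropic for $E$, so $\operatorname{rank}(B-B_0)\ge m$. Theorem 4 gives $r_{\lim}(B)\ge\lceil m/2\rceil$. By coercivity, the infimum of the loss is positive at smaller ranks.

For the construction, assume $E\neq0$. Let $Z$ be isotropic for $E$ with codimension $m$, and put $\pi=\pi_{Z^\perp}$. The matrix $W=(I-\pi/2)E\pi$ satisfies

$$WZ=0,\qquad\|W\|\le\|E\|,\qquad W+W^T=E.$$

Let $W'$ be symmetric with kernel $Z$ and norm at most $\|E\|$, with $\lceil m/2\rceil$ positive and $\lfloor m/2\rfloor$ negative eigenvalues. For $\Delta\in\mathbb R^{C\times P}$, set

$$\Phi(\Delta)=\big[\,\Omega(X_0+\Delta)\ \ \ \Sigma_y(X_0+\Delta/2)\,\big].$$

By hypothesis, $\Phi$ has full column rank on a closed ball about $0$ that does not depend on $E$. For small $\|E\|$, the continuous map $\Delta\mapsto(\Phi(\Delta)^T)^\dagger\binom{W'}{W}$ sends this ball into itself. Brouwer's theorem gives a fixed point $\Delta$. With $X=X_0+\Delta$, it satisfies

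$$\Delta Z=0,\qquad X^T\Omega\Delta=W',\qquad(X_0+\Delta/2)^T\Sigma_y\Delta=W.$$

Adding the last equation to its transpose gives $X^T\Sigma_yX-X_0^T\Sigma_yX_0=E$, so $B=X^T$ has zero loss. The first two equations give $M=-W'$ and $\operatorname{rank}M=\operatorname{rank}G=m$. By Theorem 3, $r_{\rm ex}(B)=\nu(W')=\lceil m/2\rceil$. □

## C Proofs for §4.3: the minimisers in $A$-space

### Proof of Theorem 11

Normalise, which replaces each $D$ by a conjugate. The matrix $X_0$ is injective, and $B_\star$ is a rational function of $(U,V)$. A rational function that is nonzero at one point is nonzero almost everywhere, so one example suffices for each rank condition below.

**Part 1.** Fix $D\ne I$, and choose $z$ with $z'=(D^T-I)z\neq0$. Since $P\ge2r+1\ge r+2$, there is an $r$-dimensional subspace $\mathcal K^\perp\subseteq\operatorname{im}X_0$ orthogonal to $X_0z$ and $X_0z'$. Consider

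$$\Theta=\pi_{\mathcal K}X_0D^T-X_0=\pi_{\mathcal K}X_0(D^T-I)-\pi_{\mathcal K^\perp}X_0.$$

Its image projects onto $\mathcal K^\perp$ and contains the nonzero vector $\Theta z=X_0z'\in\mathcal K$. So $\operatorname{rank}\Theta\ge r+1$. As $2r+1\le P\le C$, some matrix $L$ of rank at most $r$ gives $\operatorname{rank}(\Theta+LD^T)>2r$.

Put $X=\pi_{\mathcal K}X_0+L$. Then $\ker L$ is isotropic and $\operatorname{rank}G\le2r$, so $B=X^T\in\overline{\mathcal R_r}$ by Theorem 4. By construction $\operatorname{rank}(DB-B_0)>2r$. This condition is open, so it holds at some point of $\mathcal R_r$, and hence for almost every $(U,V)$. Theorem 4 now gives $r_{\lim}(DB_\star)>r$.

**Part 2.** If $Z$ is isotropic of codimension at most $r$, then $(M+tM^T)Z\subseteq Z^\perp$. Thus

$$\dim\big(Z\cap\ker(M+tM^T)\big)\ge P-2r.\tag{13}$$

In particular, $\operatorname{rank}(M+tM^T)\le2r$ throughout $\mathcal R_r$. Let $\mathcal U$ denote the right-hand side of (8). We claim that, for almost every $(U,V)$,

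$$\operatorname{rank}(M+tM^T)=2r\quad(t=0,\dots,r),\qquad\dim\mathcal U\ge r.\tag{14}$$

Where chosen minors of order $2r$ are nonzero, Cramer's rule gives kernel bases that are rational in $(U,V)$. So again one example suffices.

For $X=X_0(I-\Xi)$ we have $G=X_0\Xi$ and $M=(I-\Xi)^TX_0^TX_0\Xi$. By the inverse function theorem, a small $\Xi$ gives $M=\varepsilon(J_{2r+1}\oplus0)$ with $\varepsilon\neq0$. Here $\operatorname{rank}M=\operatorname{rank}G$ and $\nu(M)=r$, so this target lies in $\mathcal R_r$ by Theorem 3. Its pencil has rank $2r$ for every $t$. The kernel vectors $e_1-te_3+\cdots$ for $t=0,\dots,r$ span $e_1,e_3,\dots,e_{2r+1}$, by the Vandermonde determinant. The image of this span under $M=X^TG$ has dimension $r$. This proves (14).

Now assume (14), and let $A$ be as in the statement. Put $\mathcal K=\ker(A-A_0)^T$ and $Z=X^{-1}\mathcal K$. By (13) and (14), $Z$ contains each kernel in (8). Lemma 2 gives

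$$\mathcal U\subseteq GZ\subseteq\mathcal K^\perp=\operatorname{im}(A-A_0).$$

The last space has dimension at most $r$, so all the inclusions are equalities. Taking $A=A_0+UV^T$ identifies $\mathcal U$ with $\operatorname{im}U$.

**Part 3.** The planted operator attains $\varepsilon_K^*$. By parts 1 and 2, the minimisers are exactly the full-row-rank matrices $A_0+UV'^T$ that map to $B_\star$. The matrix $B_\star U$ has rank $r$ almost everywhere, since it does at $V=0$ for suitable $U$. As $\ell=P$, the residual $R$ is injective, so $s=P-r$. Proposition 10 completes the proof. □

## D Hypothesis ledger

| Hypothesis | Used by | Role |
|---|---|---|
| $A_0$ and $\Pi$ of full row rank | all results on $B$ | normal equation and normalisation |
| $\ell=P$ | Theorems 3, 6, 11; Propositions 5, 8, 9 | makes condition (b) automatic |
| $B_0$ of full rank | Theorems 6, 11; Proposition 9 | supplies the examples used in the proofs |
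| $\Sigma_y^{(1)}\succ0$ | Corollary 7; Propositions 8, 9 | coercivity in $B$ |
| $\operatorname{rank}[\Omega B_0^T\ \ \Sigma_yB_0^T]=2P$ | Proposition 8 | lets $M$ and the covariance be prescribed independently |
| $\mathcal D$ fixed before $(U,V)$ | Theorem 11 | the exceptional null set depends on $\mathcal D$ |
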